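\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Fundamental Theorem of Generative Flow Networks:\\a Proof by Two Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative Flow Network (GFlowNet) with a balanced flow draws samples in proportion to its reward. Deleu and Bengio established this for Harris recurrent Markov chains on general state spaces, where the total flow may be infinite, by appealing to the existence, form and uniqueness of the invariant measure of such chains. In this paper, we prove their theorem at full strength directly from the definitions. We apply one elementary inequality twice. Applied to the flow, it shows that the sampling distribution is at most the normalized reward. Applied to the occupation measure of a trajectory, it shows that the sampling distribution has mass one. The two distributions are therefore equal. The only result about Markov chains that the proof takes for granted is the Markov property at a fixed time.
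\end{abstract}

\section{Introduction}
\label{sec:intro}
Many inference problems ask for samples from a distribution $R/Z$, where the reward $R$ can be evaluated and its total mass $Z$ cannot. \emph{Generative Flow Networks} (GFlowNets; \citealp{bengio2021}) produce each sample as the endpoint of a random trajectory. Their fundamental theorem says that the endpoint has law $R/Z$ when the trajectory follows a conserved flow that leaves the state space according to $R$.

\citet{deleu2023} concatenated these trajectories into one recurrent Markov chain, for which the flow is an invariant measure. Their main result (Theorem~3.6 there, with Theorem~2.2 as its discrete version) holds on an arbitrary measurable space, with no bound on the total flow or on the mean length of a trajectory. Most of the work in their proof is done by a theorem of \citet{nummelin1978}, which identifies the invariant measure on the whole state space and itself depends on the recurrence of an auxiliary split chain.

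In this work, we give a proof that uses neither of these results. The flow does not have to be identified: a lower bound is enough, because two ordered probability measures are equal. The termination of trajectories does not need a theory of its own either: it follows from the same lower bound, applied to another kernel. The lower bound is classical, and our contribution is to reduce the theorem to two uses of it. Section~\ref{sec:comparison} says which ideas are borrowed and which steps are saved.

\section{GFlowNets over Discrete State Spaces}
\label{sec:discrete}
We begin with countable spaces, where the idea can be seen with little notation.

\subsection{Trajectories as excursions}
Let $P_F$ be an irreducible and recurrent transition matrix on a countable set $\gS$. Start the chain $(X_k)$ at a state $s_0$, and let $\sigma_{s_0}=\inf\{k\ge1\mid X_k=s_0\}$. The sample is the last state before this return. It belongs to $\gX=\{x\mid P_F(x,s_0)>0\}$, and its law is the \emph{terminating state probability} $P_F^\top(x)=\sP_{s_0}(X_{\sigma_{s_0}-1}=x)$.

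\begin{theorem}[{\citealp[Theorem~2.2]{deleu2023}}]
\label{thm:discrete}
Let $F$ be a non-zero invariant measure of $P_F$, and suppose that $R(x)=F(x)P_F(x,s_0)$ has a finite sum $Z$ over $\gX$. Then $Z>0$, and $P_F^\top(x)=R(x)/Z$ for all $x\in\gX$.
\end{theorem}

The original statement assumes positive recurrence, which will not be needed. Appendix~\ref{app:discrete} obtains this theorem as a special case of the general one.

\subsection{Why a lower bound is enough}
Write the invariance equation at $x$, and substitute it into itself repeatedly at every state other than $s_0$. Dropping the terms that have not yet been traced back to $s_0$ shows that $F(x)$ is at least $F(s_0)=Z$ times the expected number of visits to $x$ in one excursion. Multiplying by $P_F(x,s_0)$ gives $R(x)\ge ZP_F^\top(x)$. Both sides sum to $Z$, so equality holds for every $x$. The dropped terms never have to be estimated.

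\section{GFlowNets over General State Spaces}
\label{sec:general}

\subsection{Existing versions of the theorem}
\citet{lahlou2023} proved the fundamental theorem on general spaces for trajectories of bounded length. \citet{brunswic2024} allowed cycles and unbounded lengths, provided that the total flow is finite; \citet{brunswic2026} gives a machine-checked version under the same proviso. \citet{morozov2025} developed a simpler theory for finite graphs with cycles. In all of these settings trajectories have finite mean length. The theorem of \citet{deleu2023} also covers samplers for which this fails (Appendix~\ref{app:example}). We keep their hypotheses, which we now recall.

\subsection{Recurrence and minorization}
Fix a measurable space $(\gS,\Sigma)$. For a measure $m$, a non-negative kernel $T$ and a measurable $f\ge0$, write
\[
m(f)=\int f\,dm,\qquad mT(B)=\int m(ds)\,T(s,B),\qquad Tf(s)=\int T(s,ds')f(s').
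\]
Values lie in $[0,\infty]$, with $0\cdot\infty=0$. By monotone convergence, $(mT)(f)=m(Tf)$, and these operations commute with countable sums. A measure $F$ is \emph{invariant} for a Markov kernel $P_F$ if $FP_F=F$.

\begin{definition}[Harris recurrence]
\label{def:harris}
A Markov kernel $P_F$ is \emph{Harris recurrent}, relative to a measure $\phi$, if every $A\in\Sigma$ with $\phi(A)>0$ has two properties: (i) from any state, the chain visits $A$ with positive probability; (ii) from any state of $A$, it almost surely visits $A$ again at some time $k\ge1$.
\end{definition}

\begin{definition}[Minorization condition]
\label{def:minor}
A set $\gX\in\Sigma$ with $\phi(\gX)>0$ satisfies the \emph{minorization condition} if there are a measurable $\varepsilon:\gS\to[0,1]$ with $\gX=\{\varepsilon>0\}$ and a probability measure $\nu$ such that
\[
K(s,B)\triangleq P_F(s,B)-\varepsilon(s)\nu(B)\ge0\qquad\text{for all }s\in\gS,\ B\in\Sigma.
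\]
\end{definition}

A trajectory starts according to $\nu$. At a state $s$ it stops with probability $\varepsilon(s)$, and the kernel $K(s,\cdot)$, of mass $1-\varepsilon(s)$, describes its remaining moves. By definition, every measure $m$ satisfies
\begin{equation}
\label{eq:split}
mP_F=m(\varepsilon)\,\nu+mK.
\end{equation}

\subsection{The terminating state probability}
\citet{deleu2023} formalize this sampler with the split chain $(X_k,Y_k)$ of \citet{nummelin1978}. Let $R_\nu(s,\cdot)=K(s,\cdot)/(1-\varepsilon(s))$ if $\varepsilon(s)<1$, and $R_\nu(s,\cdot)=\nu$ otherwise, so that $K=(1-\varepsilon)R_\nu$ in both cases. One step draws $X_{k+1}$ from $\nu$ if $Y_k=1$ and from $R_\nu(X_k,\cdot)$ if $Y_k=0$. It then sets $Y_{k+1}=1$ with probability $\varepsilon(X_{k+1})$, and $Y_{k+1}=0$ otherwise.

\begin{definition}[Terminating state probability]
\label{def:term}
Start the split chain in $\gS_0=\gX\times\{1\}$, and let $\sigma=\inf\{k\ge1\mid(X_k,Y_k)\in\gS_0\}$. For measurable $B\subseteq\gX$, set
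\[
P_F^\top(B)\triangleq\sP_{\gS_0}(\sigma<\infty,\ X_\sigma\in B).
\]
\end{definition}

We do not assume that $\sigma$ is finite; this is part of the conclusion.

\subsection{The fundamental theorem from two inequalities}
\begin{theorem}[{\citealp[Theorem~3.6]{deleu2023}}]
\label{thm:general}
Suppose that $P_F$ is Harris recurrent and that $\gX$ satisfies the minorization condition. Let $F$ be a non-zero invariant measure such that $R(B)=\int_B\varepsilon\,dF$ is a finite measure on $\gX$, and let $Z=R(\gX)$. Then $Z>0$, the time $\sigma$ is almost surely finite, and
\[
P_F^\top(B)=\frac{R(B)}{Z}\qquad\text{for all measurable }B\subseteq\gX.
\]
\end{theorem}

The condition $F\ne0$ is implicit in the original statement, since otherwise there is no reward to normalize. The proof, in Appendix~\ref{app:general}, uses the occupation measure of one trajectory,
\begin{equation}
\label{eq:lambda}
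\lambda\triangleq\sum_{k\ge0}\nu K^k=\nu+\lambda K.
\end{equation}
One has $P_F^\top=\varepsilon\lambda$, so $p=\lambda(\varepsilon)$ is the probability of terminating. The whole argument consists of unrolling two equations of the same shape:
\[
\begin{array}{lclcl}
F=Z\nu+FK &\Longrightarrow& F\ge Z\sum_k\nu K^k &\Longrightarrow& R\ge ZP_F^\top,\\[4pt]
\lambda=(1-p)\nu+\lambda P_F &\Longrightarrow& \lambda\ge(1-p)\sum_k\nu P_F^k &\Longrightarrow& p=1.
\end{array}
\]
For the last implication, integrate $\varepsilon$: the left side is at most one, while the series diverges by recurrence. That divergence is exactly what the conclusion requires.

\begin{proposition}
\label{prop:sharp}
Drop all assumptions involving $\phi$, keeping $K\ge0$. Let $F$ be invariant with $0<Z=F(\varepsilon)<\infty$. Then $P_F^\top=R/Z$ if and only if $\sum_{k\ge0}(\nu P_F^k)(\varepsilon)=\infty$. Both statements hold whenever $F(\gS)<\infty$.
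\end{proposition}

This complement is also proved in Appendix~\ref{app:general}. Theorem~\ref{thm:general} does not depend on it.

\section{Comparison with earlier proofs}
\label{sec:comparison}
The proof of \citet{deleu2023} is brief once the uniqueness theorem is granted, so a fair comparison has to include the proof of that theorem. Its standard proof \citep{nummelin1978,nummelin1984,meyn1993} has four stages:
\begin{enumerate}
\item transfer recurrence from $P_F$ to the set $\gS_0$ of the split chain;
\item deduce that $\lambda$ is invariant;
\item show that any invariant measure dominates a multiple of $\lambda$;
\item use irreducibility to show that the excess vanishes on all of $\gS$.
\end{enumerate}
We keep the third stage. The first two are replaced by the one-line identity $\lambda=(1-p)\nu+\lambda P_F$, written \emph{before} knowing that $p=1$, to which the inequality of the third stage applies again. The fourth is removed, since it is enough to compare the two numbers $R(\gX)$ and $ZP_F^\top(\gX)$. The split chain appears only because Definition~\ref{def:term} is phrased with it. There is no strong Markov property, renewal equation, martingale or Borel--Cantelli argument, and $\sigma$-finiteness is never checked. Table~\ref{tab:comparison} summarizes the differences.

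\begin{table}[t]
\centering
\small
\caption{Versions of the fundamental theorem on general state spaces.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & Trajectory length & Source of termination\\
\midrule
\citet{lahlou2023} & Bounded & Assumed\\
\citet{brunswic2024} & Finite mean & Finiteness of the total flow\\
\citet{deleu2023} & Mean may be infinite & Recurrence theory of the split chain\\
This paper & Mean may be infinite & Second use of Lemma~\ref{lem:unroll}\\
\bottomrule
\end{tabular}
\end{table}

The ingredients themselves are not new. The bound $F\ge Z\lambda$ is the classical minimality argument; see \citet[Theorem~1.7.6]{norris1997} for countable spaces and \citet[Section~10.2]{meyn1993} for chains with an atom. It also appears for finite generative flows in \citet{brunswic2025}. The calculus of the kernel $K$, and the equivalence between $p=1$ and the divergence of $\sum_k(\nu P_F^k)(\varepsilon)$, belong to the theory in \citet{nummelin1984}. Our second inequality is an instance of the potential-theoretic argument that a recurrent chain has no strictly subinvariant measure \citep{revuz1984}. We have not found Theorem~\ref{thm:general} derived from these two inequalities alone.

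The other related arguments that we know require a finite invariant measure. \citet{baccelli2007} prove uniqueness for positive Harris chains through a two-sided stationary process. When $\varepsilon$ is constant, \citet{hobert2004} observe that the state preceding a regeneration is an exact sample from the invariant distribution. The last sentence of Proposition~\ref{prop:sharp} is the sampling identity of \citet{brunswic2024} in the present notation. In that case our proof becomes shorter still, as taking total masses replaces the second inequality.

\appendix
\numberwithin{equation}{section}
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\section{Unrolling a balance equation}
Both inequalities come from the following standard fact.

\begin{lemma}
\label{lem:unroll}
If measures $m,a$ and a non-negative kernel $T$ satisfy $m=a+mT$, then $m\ge\sum_{k\ge0}aT^k$.
\end{lemma}
\begin{proof}
By induction, $m=\sum_{k<n}aT^k+mT^n\ge\sum_{k<n}aT^k$ for every $n$. Let $n\to\infty$.
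\end{proof}

Nothing is subtracted, so the measures may be infinite.

\section{An example with infinite flow}
\label{app:example}
This illustration is not used in the proofs. Consider the walk on $\mathbb{Z}$ that moves up with probability $q\in[1/2,1)$ and down otherwise. Take $\nu=\delta_0$ and $\varepsilon(s)=P_F(s,0)$. The counting measure is invariant, and gives $R(1)=1-q$, $R(-1)=q$ and $Z=1$. The walk reaches $0$ with probability $(1-q)/q$ from $1$, and with probability one from $-1$. Hence $P_F^\top(1)=P_F^\top(-1)=1-q$.

For $q=1/2$, Theorem~\ref{thm:general} applies. The mean return time $\lambda(\gS)$ is infinite, so by Lemma~\ref{lem:unroll} no finite measure $m$ satisfies $m=c\nu+mK$ with $c>0$. The theorems for finite flows therefore do not cover this sampler. For $q>1/2$ the walk is transient. The inequality $R\ge ZP_F^\top$ still holds, but $P_F^\top$ is not proportional to $R$.

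\section{Proofs}

\subsection{Discrete spaces}
\label{app:discrete}
\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
We specialize the results of Appendix~\ref{app:general}, which are proved independently. Let $\phi$ be the counting measure, $\nu=\delta_{s_0}$ and $\varepsilon(s)=P_F(s,s_0)$. Irreducibility and recurrence give Definition~\ref{def:harris} and $\gX\ne\emptyset$. Definition~\ref{def:minor} holds with $K(s,s')=P_F(s,s')\mathbf{1}(s'\ne s_0)$. Moreover,
\[
\varepsilon(x)\lambda(x)=\sum_{k\ge0}K^k(s_0,x)P_F(x,s_0)=\sum_{k\ge0}\sP_{s_0}(\sigma_{s_0}=k+1,\ X_k=x).
\]
By Lemma~\ref{lem:law}, the two definitions of $P_F^\top$ agree, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{General spaces}
\label{app:general}
We first translate Definitions~\ref{def:term} and~\ref{def:harris} into statements about sums of kernels.

\begin{lemma}
\label{lem:law}
For every measurable $B\subseteq\gX$, we have $P_F^\top(B)=\int_B\varepsilon\,d\lambda$.
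\end{lemma}
\begin{proof}
Since $\varepsilon$ vanishes outside $\gX$, the time $\sigma$ is almost surely the first $k\ge1$ with $Y_k=1$. We have $X_1\sim\nu$, and a step with $Y_k=0$ has kernel $(1-\varepsilon)R_\nu=K$. Thus $\sP_{\gS_0}(\sigma=k+1,\ X_{k+1}\in B)=\int_B\varepsilon\,d(\nu K^k)$. Sum over $k\ge0$.
\end{proof}

\begin{lemma}
\label{lem:diverge}
Under Definitions~\ref{def:harris} and~\ref{def:minor}, the function $g\triangleq\sum_{k\ge0}P_F^k\varepsilon$ is infinite everywhere.
\end{lemma}
\begin{proof}
As $\phi(\{\varepsilon>0\})>0$, there is $\delta>0$ such that $A=\{\varepsilon\ge\delta\}$ has $\phi(A)>0$. Run the chain with kernel $P_F$ from any state $s$. By the Markov property at time $n$ and property (ii), the probability that its last visit to $A$ occurs at time $n$ is zero, for each $n$. By property (i), it therefore visits $A$ infinitely often with positive probability. Hence $g(s)\ge\delta\,\E_s[\text{number of visits to }A]=\infty$.
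\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $Z=F(\varepsilon)<\infty$. Invariance gives $F(g)=\sum_{k\ge0}Z$, and $F(g)=\infty$ by Lemma~\ref{lem:diverge} because $F\ne0$. So $Z>0$. By Lemma~\ref{lem:law}, $p\triangleq\lambda(\varepsilon)=P_F^\top(\gX)=\sP_{\gS_0}(\sigma<\infty)\le1$.

\emph{First inequality.} Invariance and \eqref{eq:split} give $F=Z\nu+FK$. By Lemma~\ref{lem:unroll}, $F\ge Z\lambda$. Integrating $\varepsilon$ over a measurable $B\subseteq\gX$ yields
\begin{equation}
\label{eq:first}
R(B)\ge Z\,P_F^\top(B).
\end{equation}

\emph{Second inequality.} By \eqref{eq:split}, $\lambda P_F=p\nu+\lambda K$. Adding $(1-p)\nu$ to both sides and using \eqref{eq:lambda},
\begin{equation}
\label{eq:second}
\lambda=(1-p)\nu+\lambda P_F.
\end{equation}
By Lemma~\ref{lem:unroll}, $\lambda\ge(1-p)\sum_{k\ge0}\nu P_F^k$. Integrating $\varepsilon$ yields $p\ge(1-p)\,\nu(g)$. Since $\nu(g)=\infty$, this forces $p=1$.

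By \eqref{eq:first}, $R-ZP_F^\top$ is a non-negative measure. Its total mass is $Z-Zp=0$, so $R=ZP_F^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Lemma~\ref{lem:law}, \eqref{eq:first} and \eqref{eq:second} do not involve $\phi$. As above, $P_F^\top=R/Z$ is equivalent to $p=1$, and $\nu(g)=\infty$ implies $p=1$. Conversely, suppose that $\gamma=\nu(g)$ is finite. The measure $G=\sum_{k\ge0}\nu P_F^k$ has $G(\varepsilon)=\gamma$, so \eqref{eq:split} gives $G=\nu+GP_F=(1+\gamma)\nu+GK$. By Lemma~\ref{lem:unroll}, $G\ge(1+\gamma)\lambda$. Hence $\gamma\ge(1+\gamma)p$, and $p<1$.

Finally, if $F(\gS)<\infty$, then $\lambda(\gS)\le F(\gS)/Z<\infty$. Taking total masses in \eqref{eq:second} gives $p=1$.
\end{proof}

\end{document}
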